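# Sharp Prediction Horizons for Safe Navigation of Acceleration-bounded Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive controllers often certify safety by requiring that the robot can stop within the prediction horizon. This paper determines how long that horizon must be, uniformly over all static environments. The robot is a point in $\mathbb R^n$, $n\ge2$, with no speed limit, whose acceleration lies in a fixed convex body $\mathcal U$ around the origin. It moves at a fraction $r<1$ of a velocity from which collisions can be avoided forever. If $\mathcal U$ is a centered ellipsoid, the worst-case ratio between its stopping times with and without obstacles is exactly
$$\sqrt{\frac{\operatorname{artanh}r+\arctan r}{2r}}.$$
For $n\ge3$ and every other $\mathcal U$, the ratio has order $(1-r)^{-\lambda/2}$, where $\lambda>0$ is a Lyapunov exponent of $\mathcal U$. For centered boxes, $\lambda=1-2/n$. In the plane, the power law is avoided exactly when $\mathcal U=-\mathcal U$. All lower bounds hold among finitely many disjoint congruent balls. Finally, for Euclidean input and disturbance bounds, we give a tube-based predictive controller with an explicit horizon that does not depend on the workspace. Up to prescribed margins in speed and clearance, it reaches any target connected to the start, from every state at which some causal controller is safe.

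## 1 Introduction

A robot with inertia can be bound to collide long before it touches an obstacle [2]. Whether this is so is a question about the infinite future, while *Model Predictive Control (MPC)* examines only a finite horizon. The usual remedy is a terminal constraint.

Nikou and Dimarogonas [1] use tube-based MPC to move a disturbed robot among spherical regions, and build timed temporal logic plans from these transitions. Their navigation theorem assumes that the Finite Horizon Optimal Control Problem (FHOCP) is initially feasible. Since their terminal set surrounds the target, the horizon must cover the whole trip. A weaker and widely used terminal constraint asks only that the robot can *stop somewhere* [3, 4, 5]. This paper asks how long the horizon must be for that constraint to give up almost no safe state.

The stopping time in free space is not the answer. Obstacles can force the robot to spend its input on steering, and they can even force it to accelerate. It is therefore not evident that there is any answer independent of the obstacles.

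For linear systems with convex constraints, sufficiently long horizons cover every compact subset of the interior of the viability kernel, with estimates that depend on the constraints [6]. For manipulators, safe velocities have been computed by lengthening the stopping horizon numerically [5]. Closest to our setting is [7], which treats optimal speed profiles and safe receding horizons along a *given* path under an elliptic acceleration bound. Retiming a path is classical [8], as is slowing a trajectory down to free part of the input [9, 10]. We use both ideas. To our knowledge, the worst case over environments has not been determined before.

For a point robot with a state-independent convex set of accelerations, static obstacles and no speed limit, the contributions are as follows:

- For centered ellipsoids we find the required horizon exactly (Theorem 1). For example, twice the free-space stopping time suffices up to $99.999\%$ of any safe velocity, in every environment and dimension.
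- For general input sets we identify the exponent that governs the horizon (Theorem 2). For $n\ge3$, centered ellipsoids are the only sets that avoid a power law (Theorem 3). For centered boxes, the input sets of the example in [1], we find the exact order in every dimension $n\ge2$ (Theorem 4).
- For Euclidean input and disturbance bounds we design a tube-based controller whose initial feasibility is proved. It only requires that some causal controller is safe with a margin, and that the target is connected to the start (Theorem 5).

Section 2 collects notation and background, and Section 3 states the problem. Section 4 contains the results and their proofs. Section 5 gives a numerical example, and Section 6 concludes.

## 2 Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the $\ell_p$ norm is $\|\cdot\|_p$, and $\mathcal B(x,\delta)$ is a closed Euclidean ball. We write $\mathcal S\ominus\mathcal B(0,\delta)=\{x:\mathcal B(x,\delta)\subseteq\mathcal S\}$. A set $\mathcal S$ is *centered* if $\mathcal S=-\mathcal S$.

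The letters $c,C$ denote positive constants that depend only on the input set and may change from line to line. The relation $f(r)\asymp g(r)$ means $cg(r)\le f(r)\le Cg(r)$ for all $r\in[1/2,1)$.

We use three published results.

**Proposition 1** (Blaschke–Kakutani [11]). A three-dimensional real normed space is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.

**Proposition 2** (uniformly discrete dense forests [12]). For every $n\ge2$ there are a set $Y\subset\mathbb R^n$ and a number $\ell>0$ with the following properties. Distinct points of $Y$ are at distance at least $3$, and every segment of length $\ell$ passes within distance $1/2$ of a point of $Y$.

**Proposition 3** (Tait–Kneser, see [13]). The osculating circles of a smooth plane arc with positive, strictly monotone curvature are pairwise disjoint.

## 3 Problem Formulation

### 3.1 System Model

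The nominal robot model is
$$\dot\chi=v,\qquad \dot v=u\in\mathcal U,\qquad \chi,v\in\mathbb R^n,\quad n\ge2. \tag{1}$$
It also describes a non-affine model $\dot v=f(\chi,v,u)$ whose set of attainable accelerations is convex and does not depend on the state. Disturbances are added in Section 4.4.

**Assumption 1.** The set $\mathcal U$ is compact and convex, and $\mathcal B(0,a_1)\subseteq\mathcal U\subseteq\mathcal B(0,a_2)$ for some $a_1,a_2>0$.

A *trajectory* is a solution of (1) with measurable input. The *free space* is an arbitrary closed set $\mathcal X\subseteq\mathbb R^n$. It is a *sphere world* if it is a closed cube from which the interiors of finitely many congruent closed balls have been removed, the balls being pairwise disjoint and interior to the cube.

### 3.2 Objectives

**Definition 1.** A state $(\chi,v)$ is *safe* in $\mathcal X$ if some trajectory from it stays in $\mathcal X$ for all $t\ge0$. Such a trajectory is a *witness*. The *stopping time* $T_{\mathcal X}(\chi,v)$ is the infimum of the times in which a trajectory in $\mathcal X$ from $(\chi,v)$ can reach zero velocity.

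If $\gamma(t)$ is a witness, so is $\gamma(rt)$ for $0<r<1$. Hence the safe speeds in each direction form an interval. Without obstacles, the stopping time is
$$T_0(v)=\min\{t\ge0:-v\in t\,\mathcal U\},\qquad \|v\|/a_2\le T_0(v)\le\|v\|/a_1 .$$

**Definition 2.** For $0<r<1$, the *horizon factor* of $\mathcal U$ is
$$H_{\mathcal U}(r)=\sup\left\{\frac{T_{\mathcal X}(\chi,v)}{T_0(v)}:\ \mathcal X\text{ closed},\ v\ne0,\ (\chi,v/r)\text{ safe in }\mathcal X\right\}. \tag{2}$$

Thus $H_{\mathcal U}(r)$ is the horizon, in units of $T_0$, that a terminal rest constraint needs in order to admit the fraction $r$ of every safe velocity. It is at least $1$, and it is invariant under invertible linear changes of coordinates.

### 3.3 Problem Statement

**Problem 1.** Determine $H_{\mathcal U}(r)$, and in particular its growth as $r\to1$. Then design a robust predictive controller that operates with this horizon.

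## 4 Main Results

We proceed in four steps:

1. Stopping among obstacles is related to braking along a curve (Section 4.1).
2. The resulting problem is solved exactly for ellipsoids (Section 4.2).
3. General input sets are treated through a Lyapunov exponent (Section 4.3).
4. The bound for balls is turned into a tube-based controller (Section 4.4).

### 4.1 Braking Along a Curve

Let $\gamma(s)$ be a trajectory, with primes denoting derivatives in $s$. If $\chi(t)=\gamma(s(t))$ and $\dot s=\sqrt{q(s)}$, then
$$v=\sqrt q\,\gamma',\qquad \dot v=q\gamma''+\tfrac12q'\gamma'. \tag{3}$$

Now let $\gamma$ be a witness for $(\chi_0,v_0/r)$, where $v_0\ne0$. For $0\le q<1$, the point $q\gamma''$ is interior to $\mathcal U$. As long as $\gamma'\neq0$, we can therefore define
$$\beta(s,q)=\max\{\beta\ge0:\ q\gamma''(s)-\beta\gamma'(s)\in\mathcal U\}>0.$$
This function is measurable in $s$, continuous in $q$, and at most $2a_2/\|\gamma'\|$. Take a solution of
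$$q'=-2\beta(s,q),\qquad q(0)=r^2,$$
on a maximal interval on which $q>0$ and $\gamma'\ne0$. By (3), it defines a trajectory in $\mathcal X$ from $(\chi_0,v_0)$ on some time interval $[0,t^*)$. We call this the *braking trajectory*.

A *support pair* is a pair $(u,\nu)$ with $u\in\mathcal U$ and $\nu^\top u=1=\max_{w\in\mathcal U}\nu^\top w$. Every boundary point of $\mathcal U$ belongs to a support pair, and $\|\nu\|\le1/a_1$.

**Lemma 1.** It holds that $T_{\mathcal X}(\chi_0,v_0)\le t^*$. For almost every $t<t^*$ there is a support pair $(\dot v,\nu)$ with $\nu^\top v<0$ and
$$\dot\omega\ge\frac1{|\nu^\top v|},\qquad\text{where }\ \omega=\frac12\ln\frac{1-q}{q}. \tag{4}$$

*Proof.* Suppose $t^*<\infty$. Then $s$ stays bounded, since $\dot s\le1$. By maximality, $q\to0$ or $\gamma'\to0$ as $t\to t^*$. In both cases $v\to0$, which proves the first claim.

By construction, $\dot v$ lies on the boundary of $\mathcal U$. For a support pair $(\dot v,\nu)$,
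$$1=q\,\nu^\top\gamma''-\beta\,\nu^\top\gamma'\le q-\beta\,\nu^\top v/\sqrt q .$$
Hence $\nu^\top v<0$ and $\beta\ge(1-q)\sqrt q/|\nu^\top v|$. Since $\dot\omega=\beta/(\sqrt q\,(1-q))$, inequality (4) follows. ∎

For lower bounds we confine the robot to a curve. Call a compact unit-speed $C^1$ arc $\Gamma$ *clean* if $\Gamma'(\sigma)$ and $\Gamma'(\sigma')$ are linearly independent whenever $\Gamma(\sigma)=\Gamma(\sigma')$ and $\sigma\neq\sigma'$.

**Lemma 2.** Let a trajectory lie in the image of a clean arc $\Gamma$, and let it start at $\Gamma(0)$ with a positive multiple of $\Gamma'(0)$ as velocity. Until its first stop it has the form $\Gamma(\sigma(t))$, with $\sigma(0)=0$ and $\dot\sigma=\|v\|$.

*Proof.* Suppose $v(t)\ne0$. Take $t_j\downarrow t$ and write $\chi(t_j)=\Gamma(\sigma_j)$. Along a subsequence, $\sigma_j\to\sigma$. Then $\chi(t)=\Gamma(\sigma)$, and difference quotients show that $v(t)$ is parallel to $\Gamma'(\sigma)$.

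The map $\sigma\mapsto(\Gamma(\sigma),\mathbb R\Gamma'(\sigma))$ is continuous and injective on a compact interval. So $\sigma=\sigma(t)$ is unique and continuous in $t$. It is then differentiable, with $\dot\sigma=\Gamma'(\sigma)^\top v=\pm\|v\|$. By continuity, the sign stays positive until the first stop. ∎

**Lemma 3.** Let $\mathcal X$ be compact, $\chi_0\in\mathcal X$ and $T<T_{\mathcal X}(\chi_0,v_0)$. Then some sphere world $\mathcal X'$ contains $\mathcal X$ in its interior and satisfies $T_{\mathcal X'}(\chi_0,v_0)\ge T$.

*Proof.* Let $\mathcal W$ be a cube with $\mathcal X$ in its interior, and take $Y,\ell$ from Proposition 2. Form $\mathcal X_m$ by removing from $\mathcal W$ the interiors of those balls $\mathcal B(y/m,1/m)$, $y\in Y$, that lie in $\operatorname{int}\mathcal W\setminus\mathcal X$.

Suppose that every $\mathcal X_m$ contains a trajectory $\chi_m$ from $(\chi_0,v_0)$ that is at rest from time $T$ on. A subsequence converges in $C^1$ to a trajectory $\chi$, which must leave $\mathcal X$ before its first stop. So there is a time $t$ with $\chi(t)\in\operatorname{int}\mathcal W\setminus\mathcal X$ and $\dot\chi(t)\ne0$.

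During the next $\ell/(m\|\dot\chi_m(t)\|)$ time units, $\chi_m$ follows a segment of length $\ell/m$ with error $O(m^{-2})$. This segment passes within $1/(2m)$ of some point $y/m$. For large $m$, the ball around that point has been removed, and $\chi_m$ enters its interior. This is a contradiction. ∎

**Remark 1.** Every lower bound below uses a compact free space. By Lemma 3, Theorems 1, 2 and 4 remain true if the supremum in (2) is restricted to sphere worlds.

### 4.2 Ellipsoidal Input Sets

Define
$$\Lambda(r)=\int_0^r\frac{dx}{1-x^4}=\frac{\operatorname{artanh}r+\arctan r}{2},\qquad H(r)=\sqrt{\frac{\Lambda(r)}r},\qquad H(0)=1.$$

**Theorem 1.** If $\mathcal U$ is a centered ellipsoid in $\mathbb R^n$, $n\ge2$, then $H_{\mathcal U}(r)=H(r)$ for all $r\in(0,1)$.

*Proof.* By linear invariance we may take $\mathcal U=\mathcal B(0,1)$, so that $T_0(v)=\|v\|$.

**Upper bound.** Along the braking trajectory, put
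$$W=\|v\|,\qquad V=\|\gamma'\|,\qquad \rho=W/V=\sqrt q,\qquad b=-\dot W,\qquad b_0=-\rho\dot V.$$
Differentiation gives
$$-\frac{d}{dt}(WV)=V(b+b_0),\qquad -\dot\rho=\frac{b-b_0}{V}. \tag{5}$$

The tangential components of $\dot v$ and $q\gamma''$ are $-b$ and $-b_0$. By (3), their normal components coincide. Since $\|\dot v\|=1$ and $\|q\gamma''\|\le\rho^2$, it follows that
$$b^2-b_0^2\ge1-\rho^4>0.$$
Moreover $b-b_0=\beta V>0$, and hence $b+b_0>0$. By (5), both $WV$ and $\Lambda(\rho)$ decrease, and
$$\Big(-\frac d{dt}(WV)\Big)\Big(-\frac d{dt}\Lambda(\rho)\Big)=\frac{b^2-b_0^2}{1-\rho^4}\ge1.$$
Take square roots, integrate over $[0,t^*)$ and apply the Cauchy–Schwarz inequality. This gives
$$t^*\le\sqrt{W(0)V(0)\Lambda(r)}=\|v_0\|H(r).$$
By Lemma 1, $H_{\mathcal U}(r)\le H(r)$.

**An extremal curve.** Let $\rho$ solve $\dot\rho=-(1-\rho^4)$ with $\rho(0)=r$. It reaches $0$ at time $\Lambda(r)$. Set $V=H(\rho)$ and $W=\rho V$, and define $b,b_0$ as above. Then $WV=\Lambda(\rho)$ decreases at unit rate, so (5) gives
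$$b+b_0=1/V,\qquad b-b_0=(1-\rho^4)V.$$
In particular, $b^2-b_0^2=1-\rho^4$ and $b\ge\sqrt{1-r^4}$.

With $z=\rho^4$, put
$$G=V^2=\sum_{j\ge0}\frac{z^j}{4j+1},\qquad K=1-(1-z)G=\sum_{j\ge1}\Big(\frac1{4j-3}-\frac1{4j+1}\Big)z^j .$$
Then $b_0=K/(2V)$. The quantity $S=K^2/(4z)$ increases with $z$ and lies in $[0,1/4]$. Define $\kappa>0$ by
$$\kappa^2=G^{-2}-SG^{-3},\qquad\text{so that}\qquad \kappa^2W^4=\rho^4-b_0^2=1-b^2. \tag{6}$$
For $G\ge1$ and $0\le S\le1/4$, the first expression is strictly decreasing in both $G$ and $S$. Hence $\kappa$ increases strictly in time. At the final time, $\kappa=V=1$.

Consider the plane spiral with arclength $\sigma=\int W\,dt$ and curvature $\kappa$. Continue it for length $\pi/4$ along its last osculating circle, which has radius $1$. By Proposition 3, the resulting arc has no self-intersections. Let $\mathcal X$ be its image and $\chi_0$ its first point. Let $v_0$ be the tangent vector there of length $W(0)=rH(r)$.

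The state $(\chi_0,v_0/r)$ is safe. Indeed, traversing the spiral with speed $V$ requires tangential acceleration $-b_0/\rho^2$ and normal acceleration $\kappa V^2$. By (6), their squares sum to $1$. On the circular part, use the speed $\sqrt{\cos2\sigma'}$, where $\sigma'\in[0,\pi/4]$ is arclength. The two components are then $-\sin2\sigma'$ and $\cos2\sigma'$, and the motion ends at rest in finite time.

**Lower bound.** Consider any trajectory in $\mathcal X$ from $(\chi_0,v_0)$, up to its first stop. By Lemma 2 it advances along the arc, so its speed $\widehat W$ satisfies
$$\frac{d\widehat W}{dt}\ge-\sqrt{1-\kappa^2\widehat W^4}. \tag{7}$$
Regard both speeds as functions of $\sigma$. At points of the spiral where $\widehat W\le W$, relations (6) and (7) give
$$\frac d{d\sigma}(W^2-\widehat W^2)\le2\Big(\sqrt{1-\kappa^2\widehat W^4}-b\Big)\le\frac{2\kappa^2W^2}{b}\,(W^2-\widehat W^2).$$
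The coefficient is bounded and the initial speeds agree. By Gronwall's inequality, $\widehat W\ge W$ on the spiral.

For $0<x\le W(0)$, let $\sigma_x$ be the point of the spiral where $W=x$. Since $W$ is strictly decreasing, the robot can have speed $x$ only at points $\sigma\ge\sigma_x$. The curvature there is at least $\kappa(\sigma_x)$. By (6) and (7), the deceleration at speed $x$ is therefore at most $b(\sigma_x)$. Consequently
$$T_{\mathcal X}(\chi_0,v_0)\ge\int_0^{W(0)}\frac{dx}{b(\sigma_x)}=\Lambda(r)=\|v_0\|H(r).\qquad∎$$

**Remark 2.** Inverting the formula gives $1-r\sim2e^{\pi/2}e^{-4H^2}$ as $H\to\infty$. So no finite horizon factor admits every safe state in every environment, but the fraction of speed that is lost decays like a Gaussian.

### 4.3 General Input Sets

Lemma 1 singles out motions whose acceleration is saturated against a normal $\nu$ with $\nu^\top v<0$. Such a motion brakes as hard as its path permits. Nevertheless, it may gain speed. We now measure this gain.

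**Definition 3.** Let $(u,\nu)$ be a support pair. A *move* takes $v$ to $v'=v+\theta u$, where $\theta\ge0$ and $\nu^\top v'<0$. Its *cost* is
$$\int_0^\theta\frac{dt}{|\nu^\top(v+tu)|}=\ln\frac{\nu^\top v}{\nu^\top v'} .$$
A *chain* is a sequence of nonzero vectors $v_0,\dots,v_N$, $N\ge0$, joined by moves. Its cost is the sum of their costs. Let $M(\tau)$ be the supremum of $\|v_N\|/\|v_0\|$ over all chains of cost at most $\tau$. The *braking exponent* of $\mathcal U$ is
$$\lambda=\lambda(\mathcal U)=\lim_{\tau\to\infty}\frac{\ln M(\tau)}{\tau}.$$

Along a move, $\frac d{dt}\ln\|v\|\le(a_2/a_1)/|\nu^\top v|$. Hence $1\le M(\tau)\le e^{\tau a_2/a_1}$. Moves can be split, so $M(\tau+\tau')\le M(\tau)M(\tau')$. By subadditivity, the limit exists in $[0,\infty)$ and
$$M(\tau)\ge e^{\lambda\tau}\qquad\text{for all }\tau\ge0. \tag{8}$$

The exponent is invariant under linear changes of coordinates. Multiplying a chain by a positive number preserves its cost. So a chain from $v$ to $gv$, $g>0$, can be repeated, and its cost $\tau$ satisfies
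$$g\le e^{\lambda\tau}. \tag{9}$$

The next lemma adapts the extremal norms of switched linear systems [14] to our state-dependent moves.

**Lemma 4.** For $v\ne0$, let $E(v)$ be the supremum of $e^{-\lambda\tau}\|v_N\|$ over all chains from $v$, where $\tau$ is the cost of the chain. Then $\|v\|\le E(v)\le C\|v\|$, and $\ln E$ is locally Lipschitz. Moreover, $E(v')\le e^{\lambda\tau}E(v)$ for every move from $v$ to $v'$ of cost $\tau$.

*Proof.* The lower bound, positive homogeneity and the last claim follow from the definition.

We first show that directions can be steered. Let $\|w-v\|=\delta\|v\|>0$, and suppose that $\eta:=4\delta a_2/a_1\le1/3$. Write $(1-\eta)w=v-\eta(v+z)$. Then $\|z\|\le a_1\|v\|/(4a_2)$. Choose a support pair $(u,\nu)$ with $u$ a positive multiple of $-(v+z)$. We have
$$-\nu^\top(v+z)\ge\frac{3\|v\|}{4a_2},\qquad |\nu^\top z|\le\frac{\|v\|}{4a_2}.$$
Hence $\nu^\top v<0$ and $(1-\eta)\nu^\top w/\nu^\top v\ge1-3\eta/2$. So the step from $v$ to $(1-\eta)w$ is a move of cost at most $3\eta$.

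A bounded number of such moves leads from any direction to any other. Their total cost is at most $C$, and they reduce the norm by a factor of at most $C$. Append them to a chain from $v$ so as to return to the direction of $v$. Then (9) gives $\|v_N\|\le Ce^{\lambda\tau}\|v\|$, which proves the upper bound.

Finally, a single steering move gives $E(w)\le(1-\eta)^{-1}e^{3\lambda\eta}E(v)\le e^{C\delta}E(v)$. Exchanging $v$ and $w$ proves the Lipschitz property. ∎

**Lemma 5.** Let $P$ be a plane through the origin and $R$ one of its two quarter-turns. Put $\phi(x)=\max\{x^\top u:u\in\mathcal U\cap P\}$. For $v_0\in P\setminus\{0\}$, $N\ge1$ and $0<\delta\le c$, there is a chain $v_0,\dots,v_N$ in $P$ of cost at most $N$. Each of its moves turns the velocity by the angle $\delta$ in the sense of $R$, and
$$\phi(Rv_i)\ge e^{-C\delta(1+N\delta)}\phi(Rv_0),\qquad 0\le i\le N.$$

*Proof.* Let $e_i$ be the unit vector at angle $i\delta$ from $v_0$, and let $u_i$ maximize $(Re_i)^\top u$ over $\mathcal U\cap P$. By the Hahn–Banach theorem, there is a support pair $(u_i,\nu_i)$ of $\mathcal U$ such that $\nu_i$ acts on $P$ as $Re_i/\phi(Re_i)$.

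From $v_i=\|v_i\|e_i$, move in the direction $u_{i+2}$. We have $(Re_{i+1})^\top v_i=-\|v_i\|\sin\delta$, and $(Re_{i+1})^\top u_{i+2}\ge a_1/2$ for small $\delta$. So we reach a positive multiple $v_{i+1}$ of $e_{i+1}$, with $\|v_{i+1}\|=(1+O(\delta))\|v_i\|$. This is a move for the pair $(u_{i+2},\nu_{i+2})$, and for small $\delta$ its cost is
$$\ln\frac{\|v_i\|\sin2\delta}{\|v_{i+1}\|\sin\delta}\le1 .$$

The number $(Rv)^\top u_{i+2}$ is constant during the move. Also $(Re_{i+2})^\top(u_i-u_{i+2})\le0$ and $\|e_i-e_{i+2}\|\le2\delta$. Therefore
$$\phi(Rv_{i+1})\ge(Rv_i)^\top u_{i+2}\ge\phi(Rv_i)-2\delta\|v_i\|\,\|u_i-u_{i+2}\|\ge\Big(1-\frac{2\delta}{a_1}\|u_i-u_{i+2}\|\Big)\phi(Rv_i).$$
The points $u_i$ travel monotonically around the boundary of $\mathcal U\cap P$, whose length is at most $2\pi a_2$. Hence $\sum_i\|u_i-u_{i+2}\|\le C(1+N\delta)$. Multiplying the inequalities completes the proof. ∎

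A chain of moderate cost yields an environment in which the robot is forced to imitate it.

**Lemma 6.** Let $v_0,\dots,v_N$ be a chain of cost less than $\tau_r:=\frac12\ln\frac1{2(1-r^2)}$. Then
$$H_{\mathcal U}(r)\ge\frac{a_1}{2a_2\|v_0\|}\Big(\|v_N\|+\sum_{i<N}\operatorname{dist}(v_i,\mathbb Rv_{i+1})\Big). \tag{10}$$

*Proof.* Let $\gamma$ start at the origin with velocity $v_0$ and execute the moves as constant accelerations on an interval $[0,s_N]$. Extend it to $\mathbb R$ with zero acceleration.

We first remove tangential self-intersections. By Sard's theorem, for almost every $z$ the vector $-z$ is a regular value of the $C^1$ map
$$(s,\hat s)\mapsto\frac{\gamma(s)-\gamma(\hat s)}{s-\hat s},\qquad s>\hat s.$$
The preimages of $-z$ are the self-intersections of $\gamma(s)+sz$. At such a point, the two partial derivatives are nonzero multiples of $\gamma'(s)+z$ and $\gamma'(\hat s)+z$. These vectors are therefore independent. For $n\ge3$, regularity means that there are no preimages at all.

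For small $z$, the vectors $v_i+z$ still form a chain of cost less than $\tau_r$. The right side of (10) is continuous in $z$. We may thus assume that all self-intersections of $\gamma$ have independent tangents.

After time $s_N$, let $\gamma$ brake to rest along its final ray. Its image $\mathcal X$ for $s\ge0$ is a clean arc, and $(0,v_0)$ is safe in $\mathcal X$.

Consider a trajectory in $\mathcal X$ from $(0,rv_0)$ that comes to rest. By Lemma 2, it is a retiming (3) of $\gamma$ until its first stop, with $q(0)=r^2$. During a move with support pair $(u,\nu)$, the constraint $\nu^\top\dot v\le1$ reads
$$(1-q)'\le\frac{2(1-q)}{|\nu^\top\gamma'|}.$$
Integration gives $1-q\le(1-r^2)e^{2\tau_r}=1/2$ on $[0,s_N]$.

So before it stops, the robot passes in order through velocities $\alpha_iv_i$ with $\alpha_i\ge1/2$. The total variation of its velocity is thus at least half the bracket in (10). Its acceleration is at most $a_2$, and $T_0(rv_0)\le\|v_0\|/a_1$. This proves (10). ∎

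**Theorem 2.** Suppose that Assumption 1 holds. If $\lambda>0$, then
$$H_{\mathcal U}(r)\asymp(1-r)^{-\lambda/2}.$$
If $\lambda=0$, then for $r\in[1/2,1)$,
$$c\sqrt{\ln\tfrac1{1-r}}\le H_{\mathcal U}(r)\le C\ln\tfrac1{1-r}.$$

*Proof.* **Upper bounds.** Follow the braking trajectory, and fix a time at which Lemma 1 applies. For small $\theta>0$, the step from $v$ to $v+\theta\dot v$ is a move of cost $\theta/|\nu^\top v|+o(\theta)$. Lemma 4 and (4) give, almost everywhere,
$$\frac d{dt}\ln E(v)\le\frac\lambda{|\nu^\top v|}\le\lambda\dot\omega .$$
Hence $\|v\|\le C\|v_0\|e^{\lambda(\omega-\omega(0))}$. Using (4) once more,
$$1\le C\|v_0\|e^{\lambda(\omega-\omega(0))}\dot\omega .$$

Put $q_1=a_1/(4a_2)\le r^2$. While $q\ge q_1$, the variable $\omega$ increases by at most
$$L=\tfrac12\ln\frac{r^2(1-q_1)}{(1-r^2)q_1}=\tfrac12\ln\tfrac1{1-r}+O(1).$$
This phase therefore lasts at most $C\|v_0\|\int_0^Le^{\lambda x}dx$, and it ends with speed at most $C\|v_0\|e^{\lambda L}$.

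Once $q\le q_1$, we use $\|\dot v\|\ge a_1$. It gives $\beta\|\gamma'\|\ge a_1-qa_2$, and so
$$\frac d{dt}\|v\|\le qa_2-\beta\|\gamma'\|\le-\frac{a_1}2 .$$
Altogether, $t^*\le C\|v_0\|\big(e^{\lambda L}+\int_0^Le^{\lambda x}dx\big)$. This proves both upper bounds.

**Lower bounds.** Since $H_{\mathcal U}\ge1$, we may assume that $r$ is close to $1$. By (8), some chain of cost at most $\tau_r-1$ has $\|v_N\|\ge\frac12e^{\lambda(\tau_r-1)}\|v_0\|$. Lemma 6 gives $H_{\mathcal U}(r)\ge c(1-r)^{-\lambda/2}$.

Next, apply Lemma 5 with $N=\lceil\tau_r\rceil-1$ and $\delta=N^{-1/2}$. All its vectors satisfy $\|v_i\|\ge c\|v_0\|$, and $\operatorname{dist}(v_i,\mathbb Rv_{i+1})=\|v_i\|\sin\delta$. Lemma 6 gives $H_{\mathcal U}(r)\ge cN\delta=c\sqrt N$, which is the remaining bound. ∎

It remains to decide which of the two cases occurs.

**Theorem 3.** Suppose that Assumption 1 holds. For $n\ge3$, we have $\lambda(\mathcal U)=0$ if and only if $\mathcal U$ is a centered ellipsoid. For $n=2$, we have $\lambda(\mathcal U)=0$ if and only if $\mathcal U$ is centered.

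*Proof.* **Sufficiency.** For the unit ball, every support pair has $\nu=u$. So no move increases $\|v\|$, and $\lambda=0$. Linear invariance covers all centered ellipsoids.

Let $n=2$ and let $\mathcal U$ be centered. In the notation of Lemma 5, consider the norm $\phi(Rv)$. This is the *antinorm* of Minkowski geometry, whose contraction properties are classical [15].

Along the line $v+tu$ of a move, $|(Rv)^\top u|$ is constant and is a lower bound for this norm. The bound is attained where $\nu^\top(v+tu)=0$, because $R(v+tu)$ is a multiple of $\nu$ there. The move ends before that point. By convexity, the norm does not increase during the move. Hence $\lambda=0$.

**Necessity of symmetry.** Suppose that $\mathcal U$ is not centered. Then some section $\mathcal U\cap P$ is not centered, so there is a unit vector $e\in P$ with
$$g=\phi(Re)/\phi(-Re)>1.$$
Apply Lemma 5 with $\delta=\pi/N$ and $N\to\infty$. It takes $e$ to $-\alpha e$, where $\alpha\ge g-o(1)$. Applied with $-R$ in place of $R$, it takes $-\alpha e$ to $\alpha'e$, where $\alpha'\ge(g-o(1))\alpha$. For large $N$ we have $\alpha'>1$, and (9) gives $\lambda>0$.

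**Necessity of an ellipsoid.** Let $n\ge3$ and $\lambda=0$, so that $\mathcal U$ is centered. A move of cost $\tau$ applies the matrix
$$I-(1-e^{-\tau})u\nu^\top .$$
Since $(-u,-\nu)$ is also a support pair, this matrix acts on every vector either trivially or as a move. Thus $E(v)$ is the supremum of $\|Av\|$ over all finite products $A$ of such matrices. By Lemma 4, $E$ is a norm, and none of these matrices increases it.

Let $\tau\to\infty$. The projection $I-u\nu^\top$ onto the hyperplane $\nu^\perp$ then has norm one, and every hyperplane through the origin arises in this way.

If $Z\subset\nu^\perp$ is a subspace of codimension three in $\mathbb R^n$, the projection fixes $Z$ and descends to $\mathbb R^n/Z$ with norm one. By Proposition 1, every three-dimensional quotient of $(\mathbb R^n,E)$ is Euclidean. Equivalently, every three-dimensional subspace of the dual space is Euclidean. The dual norm therefore satisfies the parallelogram law, and so $E$ is Euclidean.

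Choose coordinates in which $E=\|\cdot\|$. Projections of norm one are orthogonal, so every support pair has $\nu=u/\|u\|^2$. For boundary points $u,u'$ of $\mathcal U$ at angle $\vartheta$, this gives $\|u'\|\cos\vartheta\le\|u\|$. Dividing the angle into $m\ge3$ equal parts yields $\|u'\|\cos^m(\vartheta/m)\le\|u\|$. As $m\to\infty$, we obtain $\|u'\|\le\|u\|$. Since $u,u'$ were arbitrary, $\mathcal U$ is a centered ball in these coordinates. ∎

**Theorem 4.** If $\mathcal U$ is a centered box in $\mathbb R^n$, $n\ge2$, then $\lambda=1-2/n$, and
$$H_{\mathcal U}(r)\asymp\begin{cases}\ln\frac1{1-r},&n=2,\\[2pt] (1-r)^{-(1/2-1/n)},&n\ge3.\end{cases}$$

*Proof.* Take $\mathcal U=[-1,1]^n$ and $p=n/2$. In this proof, subscripts denote coordinates.

A support pair has $\|\nu\|_1=1$, and $u_i=\operatorname{sign}\nu_i$ whenever $\nu_i\ne0$. So at each instant of a move, some coordinate $i$ satisfies $u_i=-\operatorname{sign}v_i$ and $|v_i|\ge|\nu^\top v|$. Young's inequality gives
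$$|v_i||v_j|^{p-1}\le\tfrac1p|v_i|^p+\big(1-\tfrac1p\big)|v_j|^p,$$
where $|v_j|^0=1$. Hence, almost everywhere,
$$\frac{|v_i|}p\,\frac d{dt}\|v\|_p^p\le\sum_{j\ne i}|v_i||v_j|^{p-1}-|v_i|^p\le\Big(1-\frac2n\Big)\|v\|_p^p .$$
Thus $\frac d{dt}\ln\|v\|_p\le(1-2/n)/|\nu^\top v|$, and $\lambda\le1-2/n$.

For the converse, start from $(1,\dots,1)$. For $i=1,\dots,n$ in turn, make a move of duration $\delta$ with $u_i=-1$ and all other inputs equal to $1$. Its normal $\nu$ is minus the $i$-th unit vector. This round multiplies the velocity by $1+(n-2)\delta$ and costs $n\delta+O(\delta^2)$. Letting $\delta\to0$ in (9) gives $\lambda\ge1-2/n$.

Theorem 2 now gives everything except the lower bound for $n=2$. In that case, the chain $(1,1),(\frac12,\frac32),(1,1)$ has cost $\ln3$. Repeat it as often as possible with total cost below $\tau_r$. Each repetition adds a fixed positive amount to (10), so $H_{\mathcal U}(r)\ge c\ln\frac1{1-r}$. ∎

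**Remark 3.** The power law reflects forced acceleration. On the arcs used for $\lambda>0$, the robot must reach $c(1-r)^{-\lambda/2}$ times its initial speed before it can stop. If witnesses must obey a speed limit $v_{\max}$, then (4) and the last step of the upper bound in Theorem 2 give a stopping time of at most $Cv_{\max}\ln\frac1{1-r}$, for every $\mathcal U$ and $r\ge1/2$.

### 4.4 Feedback Control Design

Consider now the uncertain model
$$\dot\chi=v,\qquad\dot v=u+d,\qquad\|u\|\le\widetilde u,\qquad\|d\|\le\widetilde d<\widetilde u,$$
and put $a=\widetilde u-\widetilde d$. A *causal controller* is any map from measurable disturbances to admissible measurable inputs such that $u|_{[0,t]}$ depends only on $d|_{[0,t]}$. It may use memory and the current value of the disturbance.

Fix a tube radius $\delta>0$, a sampling period $h>0$, a horizon $T\in\{h,2h,\dots\}$ and a target $\chi_{\rm d}$. Let $\overline a\in(0,a)$ be a tightened input bound, and put $\overline{\mathcal X}=\mathcal X\ominus\mathcal B(0,\delta)$.

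As in [16], the terminal cost is purely geometric. Let $D(y)$ be the least number of segments, each of length at most $\overline ah^2/4$, in a polygonal path in $\overline{\mathcal X}$ from $y$ to $\chi_{\rm d}$. Each such segment can be traversed from rest to rest in time $h$.

The nominal state $(\overline\chi,\overline v)$ starts at the real initial state and is never reset. At each time $t_j=jh$, the following FHOCP is solved from the current nominal state:
$$\begin{aligned}
&\min_{\overline u(\cdot),\ \theta\in\{h,2h,\dots,T\}}\quad\theta+hD\big(\overline\chi(t_j+\theta)\big)\\
&\text{subject to}\quad\ddot{\overline\chi}=\overline u,\quad\|\overline u\|\le\overline a,\quad\overline\chi\in\overline{\mathcal X}\ \text{ on }[t_j,t_j+\theta],\quad\overline v(t_j+\theta)=0 .
\end{aligned}\tag{11}$$
Its optimal value is denoted by $J_j$, and its input is used until $t_{j+1}$. Once the nominal state equals $(\chi_{\rm d},0)$ at a sampling time, $\overline u$ is set to zero. The real input contains the ancillary feedback of [1]:
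$$u=\overline u-k(\chi-\overline\chi)-k(v-\overline v). \tag{12}$$

**Theorem 5.** Let $r\in(0,1)$, $\widetilde v>0$ and $T>H(r)\widetilde v/a$. Then there are $\overline a$ and $k$, independent of the free space, the initial state and the target, with the following property. Let $\mathcal X$ be closed and $\|v_0\|\le\widetilde v$, and suppose that:

1. some causal controller keeps the robot, started at $(\chi_0,v_0/r)$, in $\mathcal X\ominus\mathcal B(0,2\delta)$ for all times and all disturbances;
2. $\chi_0$ and $\chi_{\rm d}$ lie in the same path component of that set.

Then, from $(\chi_0,v_0)$, the FHOCP (11) has a solution of finite cost whenever it is posed. For every disturbance, the closed loop satisfies $\chi(t)\in\mathcal X$ and $\|u(t)\|\le\widetilde u$ at all times, and $\|\chi(t)-\chi_{\rm d}\|\le\delta$ for all $t\ge J_0$.

Conversely, let $T<H(r)\widetilde v/a$. Then there are a sphere world, a target and a state with $\|v_0\|=\widetilde v$ that satisfy conditions 1 and 2 for all small $\delta$, and for which (11) is infeasible for every $\overline a\le a$.

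*Proof.* Choose $\overline a<a$ so close to $a$ that $r'=r\sqrt{a/\overline a}<1$ and $H(r')\widetilde v/\overline a<T$. Put
$$\varepsilon=\min\{\delta,(a-\overline a)/3\},\qquad k=3+\widetilde d/\varepsilon .$$

**Feasibility.** Against the controller in condition 1, let $d=0$ on $[0,\eta)$, and let $d(t)=-(\widetilde d/\widetilde u)\,u(t-\eta)$ afterwards. Causality defines this disturbance interval by interval. The resulting velocity satisfies
$$\|v(t)-v(t')\|\le a|t-t'|+2\widetilde d\eta .$$
Let $\eta\to0$. By the Arzelà–Ascoli theorem, we obtain a trajectory from $(\chi_0,v_0/r)$, with acceleration at most $a$, that stays forever in the closed set $\mathcal X\ominus\mathcal B(0,2\delta)$.

Slowing it by the factor $\sqrt{\overline a/a}$ gives a witness for $(\chi_0,v_0/r')$ with acceleration at most $\overline a$. By Theorem 1, the nominal robot can stop within time $T$ in the same set.

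By condition 2, a path in that set joins the stopping point to $\chi_{\rm d}$. A sufficiently fine inscribed polygon lies in $\overline{\mathcal X}$, so $J_0<\infty$. Finite costs are multiples of $h$, so the minimum is attained.

**Convergence.** Suppose that the optimal plan at $t_j$ has $\theta\ge2h$. Then its tail is feasible at $t_{j+1}$ and costs $J_j-h$. If instead $\theta=h$, the nominal robot is at rest at $t_{j+1}$. Either it has arrived, or traversing the first segment of an optimal polygon is a feasible plan of cost $J_j-h$. Since $J_j\ge h$, the nominal robot arrives by time $J_0$.

**The tube.** Let $e=\chi-\overline\chi$ and $\zeta=e+\dot e$. Both vanish initially, and
$$\dot e=-e+\zeta,\qquad\dot\zeta=\dot e-k\zeta+d .$$
As long as $\|\zeta\|\le\varepsilon$, we have $\|e\|\le\varepsilon$ and $\|\dot e\|\le2\varepsilon$. The second equation then gives $\|\zeta\|\le(2\varepsilon+\widetilde d)/k<\varepsilon$. So these bounds hold forever. It follows that $\|e\|\le\delta$ and $\|u\|\le\overline a+k\varepsilon\le\widetilde u$.

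**Sharpness.** The scaling $\chi(t)\mapsto\mu^2\chi(t/\mu)$ preserves accelerations. Hence Theorem 1 and Lemma 3, applied to $\mathcal B(0,a)$, give a sphere world and a state with $\|v_0\|=\widetilde v$ whose stopping time exceeds $T$. They also give a witness $\gamma$ for $(\chi_0,v_0/r)$ with positive clearance.

The causal controller $u=\ddot\gamma-d$ satisfies condition 1 for small $\delta$, and $\chi_{\rm d}=\chi_0$ satisfies condition 2. A feasible point of (11) would stop the robot within time $T$, which is impossible. ∎

**Remark 4.** The bound $J_0$ on the arrival time is known at the first sampling instant and does not depend on the disturbance. It can therefore serve as a transition time in timed abstractions such as that of [1].

## 5 Numerical Example

The formula of Theorem 1 gives the following values.

| $r$ | $0.5$ | $0.9$ | $0.99$ | $0.999$ | $0.99999$ |
|---|---|---|---|---|---|
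| $H(r)$ | $1.006$ | $1.107$ | $1.316$ | $1.515$ | $1.856$ |

Borrow the magnitudes $\widetilde u=2.125$, $\widetilde d=0.25$, $\widetilde v=5$ and $h=0.1$ from [1], and use them in the model of Section 4.4. The free-space stopping time is $\widetilde v/a\approx2.667$. For $r=0.99$, the threshold of Theorem 5 is approximately $3.508$. So $T=3.6$ works in every workspace under conditions 1 and 2, while $T=3.5$ fails in some sphere world.

The shape of the input set decides how quickly a longer horizon pays off. For a large horizon factor $x$, the worst-case fraction of safe speed that is lost is:

| Input set | Lost fraction |
|---|---|
| centered ball, any $n\ge2$ | $\Theta(e^{-4x^2})$ |
| centered square | $e^{-\Theta(x)}$ |
| centered cube in $\mathbb R^3$ | $\Theta(x^{-6})$ |

## 6 Conclusions and Future Research

For an acceleration-bounded point robot among static obstacles, a terminal rest constraint admits any prescribed fraction $r<1$ of the safe velocities with a horizon that does not depend on the environment. This horizon was found exactly for centered ellipsoids. In dimension three or more, and without a speed limit, every other convex body of inputs around the origin obeys a power law, whose exponent was computed for centered boxes. Under Euclidean input and disturbance bounds, a tube-based controller works with any horizon above the sharp threshold.

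For centered planar input sets other than ellipses and parallelograms, the exact order between the two bounds of Theorem 2 is not determined here. State-dependent acceleration sets, moving obstacles and the dependence of the horizon on the number of obstacles also remain open.
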